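# CHORD CANCELLATION: A SHORT PROOF OF THE FOREST–GIRTH THEOREM FOR MAGNITUDE RESIDUALS

Claude

*Autonomous unpublished manuscript*

## Abstract

The positional encoding MagResPE measures how far a graph is from satisfying the magnitude equations of a forest. Its main theorem says that this residual is zero on forests and has order exactly $q^{\lceil g/2\rceil}$ on a graph of girth $g$, with an explicit leading coefficient. We give a short, self-contained proof of the full statement. In the sum that defines the defect, each edge of a breadth-first tree cancels the vertex below it, so only the non-tree edges remain. The theorem then follows because each such edge closes a cycle and each cycle contains such an edge. The proof needs no formula for the inverse kernel, no shell recurrence, no isometry of shortest cycles, and no distinction between odd and even girth. The same tree proves the accompanying separation from random walk encodings, which we extend from small scales to all but finitely many scales.

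## 1 Introduction

Graph Transformers receive much of their information about a graph through positional encodings. One common choice is relative random walk probabilities (RRWP), which record walks up to a fixed length (Ma et al., 2023). Anonymous (2026) proposed supplementing RRWP with MagResPE, an encoding based on graph magnitude (Leinster, 2019). It takes the weighting that solves the magnitude equations on forests, applies it to an arbitrary graph, and records a regularized correction.

The central result about this encoding is the *forest–girth theorem* (Anonymous, 2026, Theorem 1), which identifies the first nonzero term of the correction. Its original proof treats forests by inverting the magnitude kernel. For other graphs, it sums a recurrence over distance shells, shows that shortest cycles are isometric, and examines the far side of such a cycle separately for odd and even girth. These steps keep track of two kinds of obstruction: surplus parents and edges within a shell. This raises a question: *can one object account for both, and for the forest case as well?*

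The object we use is a *chord*, an edge left out of a breadth-first search (BFS) tree. The defect is a sum of positive terms, one for each chord, so its order is determined by the chord nearest the root.

**Contributions.**

- We prove the forest–girth theorem at full strength from one cancellation and two bounds on the depth of a chord. The whole proof is in Appendix A.1 and relies on no cited result.
- We prove the regular-subdivision separation (Anonymous, 2026, Theorem 2) with the same tree and without covering spaces. Its conclusion holds at all but finitely many scales.

## 2 Related Work

### 2.1 Magnitude, forests, and girth

Leinster (2019, Example 4.12) computes the magnitude of a forest by attaching one edge at a time. Bouafia (2026, Proposition 5) gives the weighting of a weighted tree by a similar induction. The inverse kernel of a tree goes back to Bapat et al. (2006). Asao et al. (2024) use algebraic Morse theory to relate girth to the vanishing of magnitude homology.

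The closest work is Anonymous (2026), which contains the only proof of the forest–girth theorem known to us. Both theorems below, apart from the larger range of scales in Theorem 2, are due to that paper. So is the shell formula for the defect (its Lemma 8). The proof of that lemma also invokes a BFS tree at its end, to show that the defect is positive in a component containing a cycle. Our contribution is to use the tree from the start, so that it yields both the formula and the exact order of vanishing.

### 2.2 Breadth-first search and finite walks

Finding the girth to within one from the first non-tree edge of a BFS is a classical idea of Itai & Rodeh (1978), and our two depth bounds are that argument. A weighted form of the upper bound appears in Kadria et al. (2025, Lemma 1). It is also standard that an encoding by short walks depends only on a neighborhood of the root; see Flora et al. (2026) for a study of truncated encodings. We reprove what we need from these ideas.

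## 3 Preliminaries

### 3.1 Graph notation and shell counts

Let $G=(V,E)$ be a finite simple undirected graph, possibly disconnected, with degrees $d_u$ and shortest-path distance $D$. Its girth is the least length of a cycle. For a root $v$, let $L_j(v)=\{u:D(v,u)=j\}$, and let $m_j(v)$ be the number of edges with both ends in $L_j(v)$. Writing $E(S,S')$ for the set of edges between $S$ and $S'$, put $x_0(v)=0$ and

$$
\begin{aligned}
x_j(v)&=|E(L_{j-1}(v),L_j(v))|-|L_j(v)| &&(j\ge1),\\
a_j(v)&=x_j(v)+x_{j+1}(v)+2m_j(v) &&(j\ge0).
\end{aligned}
\tag{1}
$$

### 3.2 Finite RRWP

Let $P$ be the transition matrix of the simple random walk. At horizon $h$, the profile of an ordered pair is $\Psi_h(v,u)=\big((P^0)_{vu},\dots,(P^h)_{vu}\big)$. The row summary of a root and the summary of the graph are the multisets

$$
\mathcal R_h(v)=\{\!\{\Psi_h(v,u):u\in V\}\!\},\qquad
\mathcal S_h(G)=\{\!\{\mathcal R_h(v):v\in V\}\!\}.
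$$

### 3.3 The forest reference and its residual

For $q\in(0,1)$, the magnitude kernel is $Z_q(u,w)=q^{D(u,w)}$, with $q^\infty=0$. The forest reference is

$$
b_q(u)=\frac{1-(d_u-1)q}{1+q}=1-t\,d_u,\qquad\text{where } t=\frac q{1+q}.
\tag{2}
$$

For $\lambda>0$, the *defect* and the *residual* are

$$
e_q=\mathbf 1-Z_qb_q,\qquad
r_{q,\lambda}=(Z_q^\top Z_q+\lambda I)^{-1}Z_q^\top e_q.
\tag{3}
$$

All asymptotics are for $q\to0$, with the graph and $\lambda$ fixed.

## 4 The Defect as a Sum over Chords

Fix a root $v$ and restrict attention to its component. Call $\delta(u)=D(v,u)$ the *depth* of $u$. For each $u\ne v$, choose as its *parent* one neighbor of depth $\delta(u)-1$. The edges from vertices to their parents form a BFS tree $T$. The other edges of the component are its *chords*. Each chord has two *ends*, and we count ends with multiplicity.

Lemma 3 in Appendix A.1 shows that

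$$
e_q(v)=t\sum_{\text{chords }uw}\big(q^{\delta(u)}+q^{\delta(w)}\big)
=t\sum_{j\ge0}a_j(v)\,q^j.
\tag{4}
$$

The reason is the equality $t(q^{j-1}+q^j)=q^j$. Its left side is the contribution of a tree edge, and its right side is the amount subtracted for that edge's child.

**Example.** From any root, the Heawood graph has $21-13=8$ chords, each joining depths $2$ and $3$. Hence $e_q(v)=8t(q^2+q^3)=8q^3$. At $q=1/3$, this is the value $8/27$ reported by Anonymous (2026, Appendix D.2).

## 5 What Do the Chords Determine?

### 5.1 Vanishing on forests and the leading term

**Theorem 1** (Anonymous, 2026). *Let $\lambda>0$.*

*(i) On a forest, $r_{q,\lambda}=0$ for all $q\in(0,1)$.*

*(ii) Suppose $G$ has finite girth $g$, and set $k=\lceil g/2\rceil$. The vectors $a_j$ with $j\le k-2$ vanish. The vector $a_{k-1}$ is nonnegative, and it is positive at every vertex of every shortest cycle. Moreover,*

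$$
e_q=q^ka_{k-1}+O(q^{k+1}),\qquad
r_{q,\lambda}=\frac{q^k}{1+\lambda}\,a_{k-1}+O(q^{k+1}).
\tag{5}
$$

In terms of chords, no end lies at depth less than $k-1$, and a root on a shortest cycle has an end at exactly that depth. Appendix A.1 contains the proof.

### 5.2 Separation from finite-horizon RRWP

Write $\mathrm{Sub}_\ell(G)$ for the graph obtained by replacing each edge of $G$ with a path of $\ell$ edges.

**Theorem 2.** *Take connected $d$-regular graphs $G_1,G_2$ of equal order and girths $g_1<g_2$. Let $\ell\ge2$ and $H_i=\mathrm{Sub}_\ell(G_i)$.*

*(i) Whenever $2h<g_1\ell$, we have $\mathcal S_h(H_1)=\mathcal S_h(H_2)$.*

*(ii) For each $\lambda>0$, the multisets of entries of $r_{q,\lambda}$ on $H_1$ and $H_2$ differ for all but finitely many $q\in(0,1)$. In particular, they differ for all sufficiently small $q>0$.*

Part (i) and the last sentence of part (ii) make up Theorem 2 of Anonymous (2026). A walk of at most $h$ steps never crosses a chord, while every chord contributes to the defect. Appendix A.2 contains the proof.

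## 6 Which Steps of the Original Proof Are Needed?

Table 1 compares the two proofs of Theorem 1. Only the final step, from the defect to the residual, is unchanged.

Table 1: Steps in the proof of the forest–girth theorem.

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Forests | Verify an explicit inverse of $Z_q$ | There are no chords |
| Defect formula | Sum a shell-degree recurrence using two generating polynomials | Each tree edge cancels its child |
| $a_j=0$ for $j\le k-2$ | One cycle bound for $m_j$ and another for $x_j$ | A chord closes a cycle |
| $a_{k-1}>0$ on a shortest cycle | Prove that the cycle is isometric, then treat each parity | A cycle contains a chord |
| Residual | Expand the ridge operator at $q=0$ | The same |

The first saving is also available within the original paper, since its Lemma 8 implies the forest case. The next three come from working with chords. In particular, we never have to determine which edge of the shortest cycle is the obstruction, or of which kind it is. This is why isometry and parity drop out.

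## 7 Conclusion

After a BFS tree is cancelled against its own vertices, the magnitude defect is a count of chord ends weighted by depth. The forest–girth theorem thereby reduces to the classical relation between girth and the first non-tree edge. Positivity at every scale belongs to the defect only: for the ridge residual, the argument controls the sign of the leading term.

## AI Use Statement

This paper was written by an AI system. Its proofs use no computer calculations and have not been formally verified.

## References

Anonymous. MagResPE: Forest-normalized magnitude residual positional encoding for graph transformers. Submission to ICLR 2027, 2026.

Yasuhiko Asao, Yasuaki Hiraoka, and Shu Kanazawa. Girth, magnitude homology and phase transition of diagonality. *Proceedings of the Royal Society of Edinburgh Section A: Mathematics*, 154(1):221–247, 2024.

R. B. Bapat, A. K. Lal, and Sukanta Pati. A $q$-analogue of the distance matrix of a tree. *Linear Algebra and its Applications*, 416(2–3):799–814, 2006.

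Philippe Bouafia. Magnitude and diversity of trees. arXiv:2605.03681, 2026.

James Flora, Mitchell Black, Weng-Keen Wong, and Amir Nayyeri. Understanding truncated positional encodings for graph neural networks. arXiv:2606.13671, 2026.

Alon Itai and Michael Rodeh. Finding a minimum circuit in a graph. *SIAM Journal on Computing*, 7(4):413–423, 1978.

Avi Kadria, Liam Roditty, Aaron Sidford, Virginia Vassilevska Williams, and Uri Zwick. Improved girth approximation in weighted undirected graphs. arXiv:2507.13869, 2025.

Tom Leinster. The magnitude of a graph. *Mathematical Proceedings of the Cambridge Philosophical Society*, 166(2):247–264, 2019.

Liheng Ma, Chen Lin, Derek Lim, Adriana Romero-Soriano, Puneet K. Dokania, Mark Coates, Philip H. S. Torr, and Ser-Nam Lim. Graph inductive biases in transformers without message passing. In *Proceedings of the 40th International Conference on Machine Learning*, pp. 23321–23337, 2023.

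## A Proofs

### A.1 Chord identity and proof of the forest–girth theorem

**Lemma 3.** *For any root $v$ and BFS tree $T$, the number of chord ends at depth $j$ is $a_j(v)$, and Eq. (4) holds for all $q\in(0,1)$.*

*Proof.* For $j\ge1$, the tree has $|L_j(v)|$ edges between depths $j-1$ and $j$, and it has no edge within a shell. So $x_j(v)$ counts the chords between those depths, and $m_j(v)$ counts the chords within depth $j$. Since no edge skips a shell, $a_j(v)$ counts the chord ends at depth $j$.

Summing over the vertices and edges of the component of $v$, we have

$$
e_q(v)=1-\sum_u q^{\delta(u)}(1-t\,d_u)
=\sum_{\text{edges }uw}t\big(q^{\delta(u)}+q^{\delta(w)}\big)-\sum_{u\ne v}q^{\delta(u)}.
$$

The edge from $u\ne v$ to its parent contributes $t(q^{\delta(u)}+q^{\delta(u)-1})=q^{\delta(u)}$. Thus the tree edges cancel the last sum and leave the chords. □

*Proof of Theorem 1.* A forest has no chords, so $e_q=0$ and $r_{q,\lambda}=0$. Now let $G$ have girth $g$. Each $a_j(v)$ is a count and is therefore nonnegative.

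*A chord closes a cycle.* If a chord has an end at depth $j$, its other end has depth at most $j+1$. Together with the tree path between its ends, it forms a cycle of length at most $2j+2$. Hence $g\le 2j+2$, that is, $j\ge k-1$. So $a_j=0$ for $j\le k-2$.

*A cycle contains a chord.* Let the root $v$ lie on a cycle of length $g$. Some edge of this cycle is a chord, because $T$ is acyclic. The other $g-1$ edges form a path through $v$ joining the ends of that chord. One end therefore has depth at most $\lfloor (g-1)/2\rfloor=k-1$. By the previous paragraph its depth is exactly $k-1$, so $a_{k-1}(v)>0$.

Since $t=q+O(q^2)$, Eq. (4) gives the first expansion in (5). Since $Z_q=I+O(q)$, the matrix applied to $e_q$ in (3) is $(1+\lambda)^{-1}I+O(q)$, which gives the second. □

### A.2 Regular-subdivision separation

*Proof of Theorem 2.* As $G_1$ has a cycle, $d\ge2$, so both girths are finite. The girth of $H_i$ is $g_i\ell$.

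(i) Call the vertices inherited from $G_i$ *original*, and let $s(v)$ be the distance from $v$ to the nearest original vertex. The base graphs have equal numbers of vertices and of edges. Hence $H_1$ and $H_2$ have the same order, and each value of $s$ occurs equally often in both. It suffices to show that $\mathcal R_h(v)$ depends only on $s(v)$, whichever graph contains $v$.

Let $T_h$ be the part of a BFS tree at $v$ of depth at most $h$. A chord end at depth $j$ satisfies $2j+2\ge g_i\ell>2h$, so $j\ge h$. Thus each vertex of depth less than $h$ has all its edges in $T_h$. During its first $h$ steps, a walk from $v$ departs only from such vertices. Consequently $\mathcal R_h(v)$ consists of the profiles computed in $T_h$, together with one zero profile for each vertex outside $T_h$.

It remains to see that $s=s(v)$ determines the rooted tree $T_h$. If $s=0$, the original vertices of the tree are those of depth $0 \pmod \ell$. If $s>0$, the root has two branches, and the original vertices are those of depth $s \pmod \ell$ in one branch and $-s \pmod \ell$ in the other. At depths less than $h$, original vertices have degree $d$ and all others have degree $2$. This determines $T_h$ level by level, up to isomorphism.

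(ii) Let $F_i(q)$ be the sum of the entries of $r_{q,\lambda}$ on $H_i$. By (2) and (3), it is a rational function of $q$, defined throughout $(0,1)$. Theorem 1 gives

$$
F_i(q)=c_iq^{k_i}+O(q^{k_i+1}),\qquad c_i>0,\qquad k_i=\lceil g_i\ell/2\rceil.
$$

Since $g_2\ell\ge g_1\ell+2$, we have $k_2>k_1$. So $F_1-F_2$ is a nonzero rational function and has finitely many zeros. At every other $q$, the two multisets have different sums. □
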